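# A universal stability law for recovering piecewise exponential polynomials from nonuniform Fourier samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adcock, Gataric and Hansen showed that reconstruction in a space of piecewise smooth functions from sufficiently dense Fourier samples is stable once the bandwidth $K$ exceeds a multiple of $\gamma+\zeta^2$, where $\gamma$ and $\zeta$ are the Markov and Nikolskii constants of the space. We prove that this condition is also necessary, for all nodes and weights, whenever the space is a direct sum of pieces closed under differentiation. These are the spaces of piecewise exponential polynomials with arbitrary complex exponents. When $K$ is large compared with the exponents and with the largest local dimension divided by the shortest piece length, we also determine the optimal stability constant. Up to a factor $e^{o(1+c)}$ it equals $(1-\Lambda(c))^{-1/2}$. Here $\Lambda$ is the top prolate spheroidal eigenvalue, and $4\pi Kc$ is the largest squared jump of a normalized function in the space.

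## 1 Introduction

Imaging devices such as MRI scanners measure the Fourier transform of an object at irregularly placed frequencies in a bounded band $[-K,K]$. If the object is piecewise smooth, accurate recovery calls for a reconstruction space $T$ that contains its jumps. Enlarging $T$ improves the approximation, but it also amplifies noise. For nonuniform generalized sampling (NUGS), Adcock, Gataric and Hansen [2] controlled this amplification through two quantities: $\gamma$, which bounds derivatives in $T$, and $\zeta$, which bounds point values. They showed that a bandwidth of order $\gamma+\zeta^2$ is enough.

In this paper we ask how far that criterion can be improved. We consider every space whose elements solve, independently on each subinterval, a given homogeneous linear differential equation with constant coefficients. Trigonometric, algebraic and piecewise algebraic polynomials are of this kind. So are Fourier extensions, sums of real or complex exponentials, and mixtures of these. Smooth spline spaces are not.

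We give two answers. First, the order $\gamma+\zeta^2$ cannot be lowered for any such space, however the samples are placed and weighted. Second, once $K$ is large compared with a Nyquist-type scale $R$ defined below, the best stability constant obeys one asymptotic law common to all these spaces. The exponents, dimensions and partition enter only through a single number $Z$, the largest squared jump of a unit vector of $T$. The law covers bounded and exponentially large constants alike, and it is attained by uniform samples of any fixed spacing below one. In particular, when $Z/R\to\infty$ it gives the stable sampling rate with its exact leading constant, which $\gamma$ and $\zeta$ do not determine.

## 2 Sampling schemes and reconstruction spaces

Functions in $H=L^2(0,1)$ are extended by zero, and $\hat f(\omega)=\int f(x)e^{-2\pi i\omega x}\,dx$. We write $\|\cdot\|_I$ for the $L^2$ norm over a set $I$, and $\lesssim$ for inequality up to an absolute constant.

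A *sampling scheme of bandwidth $K$* is a nonzero finite positive measure $\nu$ on $[-K,K]$. Point masses $\mu_l$ at nodes $\omega_l$ give the weighted samples of [1, 2]. For a finite-dimensional $T\subset H$ put
$$
\|f\|_\nu^2=\int|\hat f|^2\,d\nu,\qquad C_1=\inf_{f\in T,\ \|f\|=1}\|f\|_\nu^2,\qquad C_2=\sup_{f\in H,\ \|f\|=1}\|f\|_\nu^2,\qquad C=\sqrt{C_2/C_1}\ \ge1 .
$$
This is the constant that controls NUGS in [2], and it measures sensitivity to noise in the data. With the normalization $C_2=1$, every map $L^2(\nu)\to H$ that recovers all elements of $T$, linear or not, has Lipschitz constant at least $C$. Weighted least squares attains this value. If $\nu$ is Lebesgue measure on $[-K,K]$, then $C_2\le1$ and $C_1=1-E^2$, where
$$E=\sup\{\|\hat f\|_{|\omega|>K}:f\in T,\ \|f\|=1\}$$
is the residual of [2].

Let $0<\delta<1$. The *uniform scheme* has mass $\delta$ at each point of $\delta\mathbb Z\cap[-K,K]$. A *$\delta$-dense scheme* has nodes whose $2K$-periodic extension has gaps at most $\delta$, and weights $\mu_l=(\omega_{l+1}-\omega_{l-1})/2$. We use Gröchenig's inequality [10]: for a bi-infinite sequence of nodes with such gaps and weights, and $f$ supported in an interval of length $t<1/\delta$,
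$$
(1-\delta t)^2\|f\|^2\le\sum_l\mu_l|\hat f(\omega_l)|^2\le(1+\delta t)^2\|f\|^2. \tag{1}
$$

**Definition 1.** Let $0=w_0<\dots<w_{k+1}=1$, $I_j=(w_j,w_{j+1})$, $h_j=|I_j|$ and $\eta=\min_jh_j$. A space $T$ is *piecewise invariant* if
$$T=\{f:f|_{I_j}\in V_j,\ j=0,\dots,k\},$$
where each $V_j$ is a space of smooth complex functions, of finite dimension $n_j\ge1$, that is closed under differentiation.

Thus $V_j$ is spanned by functions $x^me^{\lambda x}$. Let $\rho_j$ be the largest modulus of its exponents $\lambda$, and set
$$R=\max_j\rho_j+\eta^{-1}\max_jn_j .$$
As in [2], $\gamma$ and $\zeta$ are the least constants such that $\|f'\|_{I_j}\le\gamma\|f\|_{I_j}$ and $\sup_{I_j}|f|\le\zeta\|f\|_{I_j}$ for all $j$ and all $f\in T$. Let $a_j$ and $b_j$ be the suprema of $|f(w_j+)|^2$ and $|f(w_j-)|^2$ over unit vectors of $T$, so that $b_0=a_{k+1}=0$. Define
$$
Z=\max_{0\le j\le k+1}(a_j+b_j)=\max_j\ \sup_{f\in T,\ \|f\|=1}|f(w_j+)-f(w_j-)|^2 .
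$$

Finally, let $\Lambda(c)$ be the largest eigenvalue of the kernel $\sin c(u-v)/\pi(u-v)$ on $L^2(-1,1)$, and put $\Phi(c)=(1-\Lambda(c))^{-1/2}$. By [12], if the Fourier transform of $G\in L^2(\mathbb R)$ is supported in an interval of angular frequencies of length $2\beta$, then
$$
\|G\|\le\Phi(\beta t)\,\|G\|_{|u|>t}, \tag{2}
$$
with equality for a modulated prolate function. The function $\Phi$ is continuous and strictly increasing, $\Phi(0)=1$, and $\Lambda(c)\sim2c/\pi$ as $c\to0$. Fuchs [9] proved that
$$
\Phi(c)\sim\tfrac12(\pi c)^{-1/4}e^{c},\qquad c\to\infty . \tag{3}
$$
In particular, $\log\Phi$ is uniformly continuous on $[0,\infty)$.

**Remark (earlier work).** For polynomials of degree $M$, sufficiency of $K\asymp M^2$ goes back to Hrycak and Gröchenig [11]; see [4] for piecewise polynomials. For Fourier coefficients, Adcock, Hansen and Shadrin [5] proved a lower bound of the form $C\ge q^{M^2/K}$ with $q>1$. Adcock, Gataric and Romero [3] transferred the necessity of the quadratic rate to nonuniform samples, but not the finer behaviour of $C$. For sums of $n$ exponentials with real frequencies bounded by $F$, Cai, Chen, Shao and Wang [8, Lemma 4.9] bound the relative energy of the Fourier series tail beyond $K$ by $O(n^2/(K-2F))$, once $K-2F$ exceeds a multiple of $n^2$. I know of no earlier converse or asymptotic formula for general exponents.

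Several ideas below are borrowed. The substitution $\omega\mapsto1/\omega$ is used for polynomials in [5]. Differentiation as an operator on the space, together with its endpoint functionals, is used in [8]. The function $W$ below is an entry of a Livšic characteristic function [7], and (6) is a finite-interval analogue of Müntz's distance formula [6].

## 3 A necessary condition and the exact stability law

**Theorem 1.** *For every $\theta>0$ and $0<\delta<1$ there is $L\ge1$, depending only on $\theta$ and $\delta$, with the following property. Let $T$ be piecewise invariant, let $K\ge LR$, and put $c=Z/(4\pi K)$.*

(i) *Every sampling scheme of bandwidth $K$ has*
$$C\ge e^{-\theta(1+c)}\,\Phi(c).$$

(ii) *The uniform scheme, and Lebesgue measure on $[-K,K]$, have*
$$C\le C_1^{-1/2}\le e^{\theta(1+c)}\,\Phi(c).$$

(iii) *Every $\delta$-dense scheme has*
$$C\le\frac{1+\delta}{1-\delta}\,e^{\theta(1+c)}\,\Phi(c).$$

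Suppose that $K/R\to\infty$. If $c$ stays bounded, the theorem gives $E^2=\Lambda(c)+o(1)$. If $c\to\infty$, it gives $\log C\sim Z/(4\pi K)$ for all $\delta$-dense schemes with $\delta$ fixed, and no other scheme has a smaller exponent. The convergence is uniform in the exponents, the dimensions and the number of pieces.

The next result does not assume that $K/R$ is large.

**Theorem 2.** *For every piecewise invariant $T$ and every sampling scheme of bandwidth $K\ge1$,*
$$\gamma+\zeta^2\lesssim C^2\log(eC)\,K .$$

Together with [2], this shows that the bandwidth needed for stable recovery has exact order $\gamma+\zeta^2$ for every piecewise invariant space.

We begin with a single piece. Let $V$ be an $n$-dimensional space on $[0,h]$ closed under $D=d/dx$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $D$, and put $\rho=\max|\lambda_i|$ and $r=\rho+n/h$. Let $\mathsf k_0,\mathsf k_h\in V$ represent evaluation at $0$ and $h$, and set
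$$a=\|\mathsf k_0\|^2,\qquad b=\|\mathsf k_h\|^2,\qquad S=a+b.$$
For $f\in V$ and $|z|>\rho$, let $A_f(z)$ and $B_f(z)$ be the values of $(z-D)^{-1}f$ at $0$ and $h$. These are rational in $z$ and vanish at infinity. Integration by parts gives
$$
\int_0^hf(x)e^{-zx}\,dx=A_f(z)-e^{-zh}B_f(z). \tag{4}
$$
If $\tilde f(x)=f(h-x)$, then $B_f(z)=-A_{\tilde f}(-z)$. Hence estimates for $A$ give estimates for $B$ by reflection.

**Lemma 1.** *We have $S\le26nr$ and $\|D\|\le\rho+S$. Let $|z|\ge10r$, and put $\tau=\operatorname{Re}z$, $t=\operatorname{Re}(1/z)$ and $Q=\exp(100Sr/|z|^2)$. Then*
$$
\sqrt{2|\tau|}\,|A_f(z)|\le2Q\,e^{a\max(-t,0)}\|f\|,\qquad f\in V. \tag{5}
$$
*If $\tau>0$, the distance $d(z)$ in $L^2(0,h)$ from $e^{-\bar zx}$ to $V$ satisfies*
$$
\sqrt{2\tau}\,d(z)\le2Q\,e^{-at}. \tag{6}
$$

*Proof. Step 1: identities.* Write $(\mathsf k\otimes\mathsf k)f=\langle f,\mathsf k\rangle\mathsf k$. Integration by parts gives
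$$D+D^*=\mathsf k_h\otimes\mathsf k_h-\mathsf k_0\otimes\mathsf k_0.$$
Let $z_1,\dots,z_n$ be the eigenvalues of $\tilde D=D+\mathsf k_0\otimes\mathsf k_0$. The operator $\tilde D+\tilde D^*$ is positive semidefinite with trace $S$, so $\operatorname{Re}z_i\ge0$ and $2\sum\operatorname{Re}z_i=S$. The rank-one determinant formula gives
$$
W(z):=1-A_{\mathsf k_0}(z)=\prod_{i=1}^n\frac{z-z_i}{z-\lambda_i}.
$$

For $|z|>\rho$, define $\alpha,\beta\in V$ by $A_f(z)=\langle f,\alpha\rangle$ and $B_f(z)=\langle f,\beta\rangle$. Then $(\bar z-D^*)\alpha=\mathsf k_0$ and $\overline{\alpha(0)}=A_{\mathsf k_0}(z)$. Pairing the first equation with $\alpha$ and taking real parts yields
$$
2\tau\|\alpha\|^2=1-|W(z)|^2+|\alpha(h)|^2\ge1-|W(z)|^2. \tag{7}
$$

Suppose that $\tau>0$. By (4), the projection of $e^{-\bar zx}$ onto $V$ is $\alpha-e^{-\bar zh}\beta$. Let $P\le1$ be $\sqrt{2\tau}$ times its norm, and put $q=\sqrt{2\tau}\,e^{-\tau h}\|\beta\|$. Then $2\tau d(z)^2\le1-P^2$, and (7) gives $1-|W|^2\le(P+q)^2$. Therefore
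$$
\sqrt{2\tau}\,\|\alpha\|\le1+q,\qquad 2\tau\,d(z)^2\le|W(z)|^2+3q, \tag{8}
$$
the second bound being trivial if $q>1$.

*Step 2: a crude bound.* Choose an orthonormal basis $(e_i)$ in which $D$ is upper triangular. Put $t_i^2=|e_i(0)|^2+|e_i(h)|^2$, so that $\sum t_i^2=S$. Above the diagonal, $D$ agrees with $D+D^*$, so $|D_{il}|\le t_it_l$ for $i<l$. This proves $\|D\|\le\rho+S$.

Let $\Delta=|z|-\rho>0$. Since $(z-\lambda_l)A_{e_l}=e_l(0)+\sum_{i<l}D_{il}A_{e_i}$, the numbers $Y_l=1+\sum_{i\le l}t_i|A_{e_i}|$ satisfy
$$|A_{e_l}|\le t_lY_{l-1}/\Delta,\qquad Y_l\le(1+t_l^2/\Delta)Y_{l-1}.$$
The same argument applies to $B$. Since $|W|\le Y_n$, we obtain
$$
|W(z)|\le e^{S/\Delta},\qquad\|\beta\|\le\sqrt S\,\Delta^{-1}e^{S/\Delta}. \tag{9}
$$

*Step 3: $\operatorname{Re}z_i\le13r$ for all $i$.* Let $z$ be an eigenvalue of $\tilde D$ with the largest real part $\tau$, and suppose that $\tau>13r$. Then $W(z)=0$, $S\le2n\tau$ and $\Delta\ge\tau/2$. By (8) and (9),
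$$2\tau\,d(z)^2\le12\sqrt n\,e^{4n-\tau h}.$$

For a lower bound, put $y=1/(2|z|)$ and $\mathcal Sf(x)=f(x+y)$. We have $|\lambda_i|y\le1/20$ and $ny\le h/2$. The operator $\prod_i(\mathcal S-e^{\lambda_iy})$ annihilates $V$, and it maps $L^2(0,h)$ to $L^2(0,h/2)$ with norm at most $3^n$. It multiplies $e^{-\bar zx}$ by $\prod_i(e^{-\bar zy}-e^{\lambda_iy})$. Each factor has modulus at least
$$(2-e^{1/2})-(e^{1/20}-1)>1/4.$$
Thus $2\tau\,d(z)^2\ge144^{-n}(1-e^{-\tau h})\ge144^{-n}/2$. Comparing the two bounds gives
$$\tau h\le(4+\log144)\,n+\log(24\sqrt n)<13n,$$
a contradiction. In particular $S\le26nr$.

*Step 4: a sharp bound for $W$.* A prime will restrict sums and products to those $i$ with $|z_i|>4r$. Put
$$F(v)=W(1/v)\Big/{\prod}'(1-z_iv).$$
This function is analytic for $|v|\le1/(2r)$, has no zeros in $|v|<1/(4r)$, and satisfies $F(0)=1$. On $|v|=1/(2r)$, each factor in the denominator has modulus at least one. By (9) and the maximum principle, $|F|\le e^{S/r}$ in that disc. Carathéodory's inequality now shows that $\log F=\sum_{m\ge1}g_mv^m$ has
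$$|g_m|\le2(S/r)(4r)^m.$$

Near $v=0$ we have $\log W(1/v)=-\sum_m(\operatorname{tr}\tilde D^m-\operatorname{tr}D^m)v^m/m$. Moreover $\operatorname{tr}\tilde D-\operatorname{tr}D=a$, and
$$
\operatorname{Re}(\operatorname{tr}\tilde D^2-\operatorname{tr}D^2)=2\operatorname{Re}\langle D\mathsf k_0,\mathsf k_0\rangle+a^2=|\mathsf k_0(h)|^2\ge0 .
$$
Comparing coefficients gives $g_1-\sum'z_i=-a$ and $-\operatorname{Re}\sum'z_i^2\le2|g_2|\le64Sr$. By Step 3,
$$
{\sum}'|z_i|^2=2{\sum}'(\operatorname{Re}z_i)^2-\operatorname{Re}{\sum}'z_i^2\le77Sr .
$$
For $|v|\le1/(10r)$ we have $|\log F(v)-g_1v|\le54Sr|v|^2$. Also $\log|1-w|\le-\operatorname{Re}w+|w|^2/2$ for every complex $w$. Combining these estimates,
$$
|W(z)|\le Qe^{-at},\qquad|z|\ge10r. \tag{10}
$$

*Step 5: conclusion.* For $\tau<0$, (7) and (10) give $\sqrt{2|\tau|}\,\|\alpha\|\le Qe^{-at}$, which proves (5) in this case. By reflection, $\sqrt{2\tau}\,\|\beta\|\le Qe^{bt}$ for $\tau>0$. In that case
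$$(2a+b)t\le\frac{52nr\,\tau}{100r^2}\le h\tau,$$
so $q\le Qe^{-2at}$. Now (8) and (10) give (5) and (6). ∎

To prove Theorem 1, we dilate $(0,1)$ unitarily to $(0,\ell)$, where $\ell=2\pi K$, and use the transform $\hat f(\xi)=(2\pi)^{-1/2}\int f(x)e^{-i\xi x}dx$. Until the end of that proof, all quantities refer to the dilated space. The sampled band is then $[-1,1]$, and $Z=2c$.

Let $\epsilon>0$ be small. Taking $L=\epsilon^{-5}$ ensures that $R\le\epsilon^5$. Set
$$
s=1+Z,\qquad U=\epsilon^{-2},\qquad p=\lceil s/\epsilon\rceil,\qquad\sigma=p/U\le2\epsilon s,\qquad X=2sU^2 .
$$
Lemma 1 and $n_j\le\eta R$ give $Z\le52\eta R^2$, and also $1\le\eta R$. Hence
$$
X\le106\,\epsilon\eta. \tag{11}
$$
On $|z|=1/U$, Lemma 1 applies to every piece, with $Q\le e^{200\epsilon s}\le e^s$.

The symbol $\mathcal N$ denotes a *negligible* quantity, meaning one bounded by $e^{-c_0s/\epsilon}$ for an absolute constant $c_0>0$ and all sufficiently small $\epsilon$. Negligible quantities remain so after multiplication by $e^{O(s)}$ or by a fixed power of $1/\epsilon$.

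Let $m(u)=(1-u^2/U^2)^p$. Then $0\le m\le1$ on $[-U,U]$, and $m\ge m_0:=e^{-\epsilon s}$ on $[-2,2]$. Given $G$ analytic near the disc $|u|\le U$, define $G^\circ$ and $g$ by
$$
G^\circ=mG\,\mathbf 1_{[-U,U]},\qquad\hat g(\xi)=\xi^{-1}G^\circ(1/\xi).
$$
A change of variables gives
$$
\|g\|=\|G^\circ\|,\qquad\|\hat g\|_{|\xi|<t}=\|G^\circ\|_{|u|>1/t}. \tag{12}
$$
The next lemma shows that this inversion turns bandlimited functions into functions localized at a jump.

**Lemma 2.** *Let $a,b\le s$ be real numbers, and suppose that on $|u|=U$*
$$
|G(u)|\le\Gamma\,|\operatorname{Im}u|^{-1/2}\cdot\begin{cases}e^{a|\operatorname{Im}u|},&\operatorname{Im}u<0,\\ e^{b|\operatorname{Im}u|},&\operatorname{Im}u>0.\end{cases} \tag{13}
$$

(a) *The Fourier transform of $G^\circ$ has norm at most $\mathcal N\Gamma$ outside $[-b-\sigma,a+\sigma]$.*

(b) *For $|x|\ge X$ we have $|g(x)|\le\mathcal N\Gamma(X/x)^2$.*

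(c) *If $a\le a_j-\sigma$ and $b\le b_j-\sigma$ for some $j$, then some $f\in T$ satisfies $\|f-g(\cdot-w_j)\|_{\mathbb R}\le\mathcal N\Gamma$.*

*Proof.* For $u=Ue^{\pm i\vartheta}$ with $0<\vartheta<\pi$, put $y=\sin\vartheta$. Then $|m(u)|=(2y)^p$, and
$$
|m(u)|\,e^{-\sigma|\operatorname{Im}u|}=(2ye^{-y})^p\le2y\,(2/e)^{p-1}\le\mathcal Ny. \tag{14}
$$

(a) For $t\ge a+\sigma$, move the integral $\int_{-U}^UmG\,e^{-itu}\,du$ to the lower semicircle. By (13) and (14), its modulus is at most
$$\mathcal N\Gamma\int_0^\pi(Uy)^{1/2}e^{-(t-a-\sigma)Uy}\,d\vartheta.$$
The integrand has norm $2^{-1/2}$ in $L^2(a+\sigma,\infty)$, so Minkowski's inequality gives the required bound. For $t\le-b-\sigma$, use the upper semicircle.

(b) The function $\xi^{-1}(mG)(1/\xi)$ is analytic for $|\xi|\ge1/U$ and is $O(1/|\xi|)$ at infinity. For $x>0$, Fourier inversion and Jordan's lemma give
$$
g(x)=\frac{i}{\sqrt{2\pi}}\int_0^\pi(mG)(Ue^{-i\vartheta})\,\exp\!\big(ie^{i\vartheta}x/U\big)\,d\vartheta. \tag{15}
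$$
If $x\ge X$, then $aU\le x/(2U)$. Therefore
$$
|g(x)|\lesssim\Gamma\sup_{y>0}\,(2y)^{p-1}e^{-xy/(2U)}\le\Gamma\,(2Up/x)^{p-1}\le\Gamma\,(X/2x)^{p-1},
$$
since $2Up\le2\epsilon X$. This proves (b) for $x>0$. The case $x<0$ is symmetric.

(c) The exponential in (15) is $e^{-\bar zx}$, where $|z|=1/U$, $\operatorname{Re}z=y/U$ and $\operatorname{Re}(1/z)=Uy$. By (6), its distance from the translate of $V_j$ to $(0,h_j)$ is at most $2e^s(2y/U)^{-1/2}e^{-a_jUy}$. If $j=k+1$, the same bound holds for its norm on $(0,\infty)$, because $a_j=0$.

Insert this into (15) and use (13) and (14). The powers of $y$ and $U$ cancel. So $g(\cdot-w_j)$ is within $\mathcal N\Gamma$ of $V_j$ on $I_j$, or of zero on $(\ell,\infty)$ when $j=k+1$. The left side of $w_j$ is treated by reflection. Take $f$ to be the best approximation on the pieces adjacent to $w_j$, and zero elsewhere. The remaining error is covered by (b) and (11). ∎

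We also need low-pass filters of short range. For $1/2\le t\le2$, let $\chi_t$ be the convolution of $\mathbf 1_{[-t,t]}$ with the probability density proportional to
$$\big(\sin(2\xi/\epsilon)/(2\xi/\epsilon)\big)^{2p}.$$
This density has mass $O(\sqrt p\,4^{-p})$ outside $[-\epsilon,\epsilon]$, and exponential type $4p/\epsilon\le X$. Thus $0\le\chi_t\le1$, and
$$
\chi_t\ge1-\mathcal N\ \text{ for }|\xi|\le t-\epsilon,\qquad\chi_t\le\mathcal N\ \text{ for }|\xi|\ge t+\epsilon .
$$
The Fourier multiplier $\mathcal L_t$ with symbol $\chi_t$ enlarges supports by at most $X$ on each side.

*Proof of Theorem 1. The lower bound.* Choose $j$ with $a_j+b_j=Z$, and put
$$c_-=\frac{\max(c-\sigma,0)}{1+2\epsilon},\qquad\Phi_-=\Phi(c_-).$$
Suppose first that $c_->\epsilon$. Let $G$ be a unit vector with spectrum in $[-b_j+\sigma,a_j-\sigma]$ that gives equality in (2) for $t=1/(1+2\epsilon)$. By Cauchy–Schwarz, (13) holds with $\Gamma=1$, $a=a_j-\sigma$ and $b=b_j-\sigma$.

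Put $o=\|\hat g\|_{|\xi|<1+2\epsilon}$. By (12),
$$o\le1/\Phi_-,\qquad\|g\|^2\ge o^2+m_0^2(1-\Phi_-^{-2}).$$
It follows that
$$
o/\|g\|\le(m_0\Phi_-)^{-1},\qquad\|g\|^2\ge m_0^2\Lambda(\epsilon)\gtrsim\epsilon\,e^{-2\epsilon s}.
$$
By the second bound, we may normalize $\|g\|=1$ while keeping the errors in Lemma 2 negligible. Let $g^0$ be $g\mathbf 1_{[-X,X]}$ translated to $w_j$. Parts (b) and (c) of that lemma provide $f\in T$ with $\|f-g^0\|\le\mathcal N$ and $\|f\|\ge1-\mathcal N$.

The seminorm $\|\cdot\|_\nu$ is translation invariant. Hence $\|\phi\|_\nu^2\le C_2\|\phi\|^2$ whenever $\phi$ is supported in any interval of length $\ell$. By (11), this applies to $\mathcal L_{1+\epsilon}g^0$, and also to each of two pieces into which $f-g^0$ can be split. Since $\chi_{1+\epsilon}\ge1-\mathcal N$ on the support of $\nu$,
$$
\|f\|_\nu\le(1+\mathcal N)\|\mathcal L_{1+\epsilon}g^0\|_\nu+\mathcal N\sqrt{C_2}\le\sqrt{C_2}\,\big((m_0\Phi_-)^{-1}+\mathcal N\big).
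$$
By (3), $\Phi_-\le e^{O(s)}$. We conclude that
$$
C\ge e^{-2\epsilon s}\,\Phi_- . \tag{16}
$$
If $c_-\le\epsilon$, then (16) also holds, because $C\ge1$ and $\Phi(\epsilon)\le e^{2\epsilon}$ for small $\epsilon$.

*The upper bound.* Let $f\in T$ with $\|f\|=1$. Let $A^j$ and $B^j$ be the functions in (4) for $f|_{I_j}$, with $A^{k+1}=B^{-1}=0$. Put
$$G_j(u)=(2\pi)^{-1/2}u^{-1}\big(A^j-B^{j-1}\big)(i/u),\qquad j=0,\dots,k+1.$$
These functions are analytic near $|u|\le U$. By (4),
$$
\hat f(\xi)=\sum_je^{-i\xi w_j}\,\xi^{-1}G_j(1/\xi),\qquad|\xi|\ge1/U .
$$
For $z=i/u$ we have $\operatorname{Re}(1/z)=\operatorname{Im}u$ and $|\operatorname{Re}z|=|\operatorname{Im}u|/|u|^2$. So (5) and its reflection show that $G_j$ satisfies (13) with $a=a_j$, $b=b_j$ and $\Gamma\lesssim e^sN_j$. Here $N_j$ is the norm of $f$ on the pieces adjacent to $w_j$, so that $\sum N_j^2\le2$.

Let $g_j$ be the function $g$ associated with $G_j$, translated to $w_j$. Let $g_j^0$ be its restriction to $|x-w_j|\le X$. The sum $f^\sharp=\sum g_j$ has transform $m^\sharp\hat f$, where $m^\sharp(\xi)=m(1/\xi)$ for $|\xi|>1/U$ and $m^\sharp=0$ otherwise.

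The functions $(X/(x-w_j))^2\mathbf 1_{|x-w_j|>X}$ each have integral $2X$, and by (11) their sum is $O(1)$. Lemma 2(b) and Cauchy–Schwarz therefore give, uniformly in $k$,
$$
\|g_j-g_j^0\|\le\mathcal NN_j,\qquad\Big\|f^\sharp-\sum_jg_j^0\Big\|\le\mathcal N. \tag{17}
$$

Put $\mathcal L=\mathcal L_{1-\epsilon}$, $\chi=\chi_{1-\epsilon}$ and
$$\Phi_+=\Phi\Big(\frac{c+\sigma}{1-2\epsilon}\Big)\le e^{O(s)}.$$
By Lemma 2(a), $G_j^\circ$ is within $\mathcal NN_j$ of a function with spectrum in an interval of length $2(c+\sigma)$. Hence (2), (12) and (17) give
$$
\|g_j^0\|\le(1+\mathcal N)\,\Phi_+\|\mathcal Lg_j^0\|+\mathcal NN_j .
$$
By (11), the functions $g_j^0$ have disjoint supports, and so do the functions $\mathcal Lg_j^0$. Summing in $\ell^2$, and using (17) and $\|f^\sharp\|\le1$, we obtain
$$\|\mathcal Lf^\sharp\|^2\ge\Phi_+^{-2}\|f^\sharp\|^2-\mathcal N.$$
Consequently
$$
\|\mathcal Lf\|^2\ge\int\Big[\Phi_+^{-2}(m^\sharp)^2+\chi^2\big(1-(m^\sharp)^2\big)\Big]|\hat f|^2\,d\xi-\mathcal N\ \ge\ m_0^2\,\Phi_+^{-2}-\mathcal N. \tag{18}
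$$
In the last step we used $m^\sharp\ge m_0$ for $|\xi|\ge1/2$, and $\chi\ge1-\mathcal N$ for $|\xi|\le1/2$.

Now extend $\nu$ to a measure $\tilde\nu$ on the whole line. In the three cases of (ii) and (iii), take the full lattice, Lebesgue measure and the periodic extension, respectively. By (11), $\mathcal Lf$ is supported in an interval of length at most $(1+212\epsilon)\ell$. For $\epsilon$ small in terms of $\delta$, Parseval's identity or (1) gives
$$\|\mathcal Lf\|_{\tilde\nu}^2\ge\varkappa^2\|\mathcal Lf\|^2,$$
with $\varkappa=1$ in case (ii) and $\varkappa=1-\delta(1+212\epsilon)$ in case (iii). They also give $\|f\|_{\tilde\nu}^2\le4$.

The measure $\tilde\nu-\nu$ lives on $|\xi|\ge1$, where $\chi\le\mathcal N$. Hence $\|f\|_\nu^2\ge\varkappa^2\|\mathcal Lf\|^2-\mathcal N$. By (18),
$$
C_1^{-1/2}\le\varkappa^{-1}e^{2\epsilon s}\,\Phi_+ . \tag{19}
$$
Moreover $C_2\le1$ in case (ii), and $C_2\le(1+\delta)^2$ in case (iii).

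Finally, $s=1+2c$, and the arguments of $\Phi_\pm$ differ from $c$ by $O(\epsilon s)$. By uniform continuity, there is $A_\theta$ such that
$$|\log\Phi(c')-\log\Phi(c)|\le\theta/4+A_\theta|c'-c|\qquad\text{for all }c,c'\ge0.$$
Taking $\epsilon$ small in (16) and (19) completes the proof. ∎

*Proof of Theorem 2.* We return to the original scale, assume $C<\infty$, and normalize $C_2=1$. Testing with $e^{2\pi i\omega_0x}$ shows that $\nu$ gives mass at most $\pi^2/4$ to each unit interval. Its total mass is therefore at most $8K$.

Fix $j$. For an orthonormal basis $(e_i)$ of $V_j$, Bessel's inequality gives $\sum_i|\hat e_i(\omega)|^2\le h_j$. Integrating against $\nu$ yields
$$n_j/h_j\le8C^2K.$$

Next we use the elementary inequality
$$
\sup_{I_j}|f|^2\le h_j^{-1}\|f\|_{I_j}^2+2\|f\|_{I_j}\|f'\|_{I_j}. \tag{20}
$$
Let $f\in V_j$ be a normalized multiple of $e^{\lambda x}$ with $|\lambda|=\rho_j$. If $\rho_j\ge\max(4\pi K,1/h_j)$, then direct integration and (20) give $|\hat f|^2\le48/\rho_j$ on $[-K,K]$. Hence $\rho_j\le384C^2K$. In all cases,
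$$
r_j:=\rho_j+n_j/h_j\le400\,C^2K .
$$

Let $L$ be the constant of Theorem 1 for $\theta=\delta=1/2$. Regard $\nu$ as a scheme of bandwidth $K'=400LC^2K\ge Lr_j$. Apply Theorem 1(i) to the single piece $V_j$, with $I_j$ rescaled to $(0,1)$. The stability constant of this smaller problem is at most $C$, so
$$C\ge e^{-(1+c)/2}\Phi(c),\qquad c=\frac{\max(a_j,b_{j+1})}{4\pi K'}.$$
By (3), $c\lesssim\log(eC)$. Thus $a_j+b_{j+1}\lesssim C^2\log(eC)K$. Lemma 1 bounds the norm of differentiation on $V_j$ by $\rho_j+a_j+b_{j+1}$, which gives the estimate for $\gamma$. The estimate for $\zeta^2$ then follows from (20). ∎

For $\kappa>1$, let $K^*(T,\kappa)$ be the infimum of the bandwidths of all schemes with $C\le\kappa$.

**Corollary 1.** *Fix $\kappa>1$. Along any sequence of piecewise invariant spaces with $Z/R\to\infty$,*
$$K^*(T,\kappa)\sim\frac{Z}{4\pi\,\Phi^{-1}(\kappa)} .$$
*Uniform schemes with any fixed $\delta<1$ attain this rate.*

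*Proof.* Fix $0<\varepsilon<1$ and take $K=(1\pm\varepsilon)Z/(4\pi\Phi^{-1}(\kappa))$. Then $K/R\to\infty$, and $c$ is fixed. For the upper sign, Theorem 1(ii) eventually gives $C<\kappa$. For the lower sign, Theorem 1(i) eventually gives $C>\kappa$ for every scheme of that bandwidth or less. ∎

## 4 Examples

Applying the law only requires $Z$, which is computed from the endpoint values of an orthonormal basis of each piece.

**Piecewise algebraic polynomials.** Let $V_j$ consist of the polynomials of degree at most $M_j$. The Legendre basis gives $a_j=b_{j+1}=(M_j+1)^2/h_j$. Hence
$$
Z=\max_j\left\{\frac{(M_{j-1}+1)^2}{h_{j-1}}+\frac{(M_j+1)^2}{h_j}\right\},\qquad R=\frac{M_{\max}+1}{\eta},
$$
where terms with index $-1$ or $k+1$ are omitted. For $k+1\ge2$ equal pieces of degree $M\to\infty$, we obtain, uniformly in $k$,
$$K^*\sim\frac{(k+1)M^2}{2\pi\,\Phi^{-1}(\kappa)}.$$

The two sides of a jump add, so $\gamma$ and $\zeta$ cannot determine the leading constant. Take three equal pieces, with degrees $(M,M,0)$ in one space and $(M,0,M)$ in another. These spaces have the same $\gamma$, $\zeta$, $\eta$ and dimension. Their values of $Z$ are $6(M+1)^2$ and $3(M+1)^2+3$, so the first needs asymptotically twice the bandwidth of the second.

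**Fourier extensions.** Fix $\tau>1$, and let $T$ be spanned by $e^{2\pi imx/\tau}$ for $|m|\le M$. Put $n=2M+1$, so that $R=O(n)$.

Let $\mathcal D_n(h)$ be the Gram determinant of this basis on $(0,h)$, and let $a(h),b(h)$ be the endpoint constants for that interval. Jacobi's formula gives $(\log\mathcal D_n)'(h)=b(h)$. Since the exponents are imaginary, $b-a=\operatorname{tr}(D+D^*)=0$. Also $a(h)$ is nonincreasing in $h$, so $\log\mathcal D_n$ is concave.

Widom's theorem on Toeplitz determinants for an arc [13] gives
$$n^{-2}\log\mathcal D_n(h)\to\log\sin\frac{\pi h}{2\tau},\qquad0<h<\tau.$$
Concavity allows us to differentiate this limit at $h=1$. Thus
$$
Z\sim\frac{\pi}{2\tau}\cot\Big(\frac{\pi}{2\tau}\Big)n^2,\qquad K^*\sim\frac{\cot(\pi/2\tau)}{8\tau\,\Phi^{-1}(\kappa)}\,n^2 .
$$
For the common choice $\tau=2$, stable recovery of the whole space needs asymptotically $\pi/4$ times the bandwidth required by polynomials of the same dimension.

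**Decaying exponentials.** For a single piece, taking the trace of $D+D^*$ gives $Z\ge|a-b|=2\left|\operatorname{Re}\sum_i\lambda_i\right|$. So in the range $K\ge LR$, every scheme satisfies
$$C\ge e^{-\theta(1+c)}\Phi(c)\qquad\text{for some }c\ge\frac{|\operatorname{Re}\sum_i\lambda_i|}{2\pi K}.$$
For boundary-layer spaces it is therefore the sum of the decay rates that must be resolved, not only the largest rate.

**Limits of the results.** The factor $C^2$ in Theorem 2 cannot be replaced by a smaller power. Take piecewise constants with a single node at $\eta\to0$, and Lebesgue measure on $[-1,1]$. The transforms of $\mathbf 1_{(0,1)}$ and $\eta^{-1}\mathbf 1_{(0,\eta)}$ have linearly independent limits, so $C^2\lesssim1/\eta=\zeta^2$.

Invariance cannot be dropped either. For the span of $1+t^{1/4}e^{-tx}$ and the same measure, $C$ stays bounded as $t\to\infty$, while $\zeta\to\infty$.

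Theorem 1 does not describe the range $K=O(R)$, and its upper bounds do not cover the critical spacing $\delta=1$.
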